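# Ranking Bandits with Arbitrary Users: The Value of Observing Browsing Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A carousel can log how far each visitor scrolls. We determine, up to logarithmic factors, how much this log is worth when nothing is assumed about the visitors' tastes. A learner shows $L$ of $K$ items in each of $T$ rounds. Every user has a depth and a set of liked items, which may be arbitrarily correlated or chosen by an adversary. Suppose that the best fixed ranking earns at most $\mu$ clicks per round. For $K\ge 2L$ and $T$ above a polynomial threshold, we prove that the minimax regret is

$$
\sqrt{K\mu T}\ \text{ with observed depth},\qquad \sqrt{KL\min\{\mu,1\}\,T}\ \text{ with clicks alone},
$$

up to powers of $\log K$. Depth logs therefore save a factor $L/\max\{\mu,1\}$ in sample size. In particular, regret $\tilde O(\sqrt{KLT})$ is attainable from clicks alone against every sequence of users, which improves the $O(L\sqrt{KT})$ bound known for adversarial ranking. The main tool is an unbiased estimator in which later clicks certify the depth. Its variance is controlled by drawing rankings from a Poisson ensemble of closed walks.

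## 1 Introduction

A recommender that learns from clicks has to interpret their absence. An unclicked item may have been rejected, or the user may have left before reaching it.

Click models resolve this ambiguity by assumption. The cascade model [2] and the position-based model [3] give each item one attractiveness value, shared by all users. Real populations need not behave this way. If impatient users like one item and a larger group of patient users likes another, the best ranking puts the less popular item first.

Carousels resolve the ambiguity by measurement, since the interface reports the last position displayed. Yasuda, Nakamura and Nguyen [1] introduced a bandit model for this feedback in order to understand what it gains over clicks alone. They found the asymptotically optimal regret under independent, stationary clicks, and named relaxing their assumptions as future work. Their comparison with click-only learning rests on upper bounds and simulations, in which Thompson sampling performs about equally well with and without the depth.

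We answer their question in the minimax sense, for users with arbitrary depths and tastes. The one behavioral assumption we keep is that a user's depth and tastes do not react to the ranking that user is shown. With $\mu$ bounding the clicks per round of the best ranking, we prove the following.

- **Observed depth.** The minimax regret is $\tilde\Theta(\sqrt{K\mu T})$. Adversarial users are only a logarithmic factor harder than independent ones.
- **Hidden depth, few clicks.** For $\mu\le1$ it is $\tilde\Theta(\sqrt{KL\mu T})$. Every click-only learner loses a factor $\tilde\Omega(\sqrt L)$, even on i.i.d. populations.
- **Hidden depth, many clicks.** For all $1\le\mu\le L$ it is $\tilde\Theta(\sqrt{KLT})$. This upper bound is our main result. Beyond one click per visit, the information that further clicks give about the depth offsets the noise they add.

### Related Work

BatchRank [5], TopRank [6] and UniRank [7] handle broad classes of stochastic click models, but they require the best ranking to sort items by a common attractiveness. TopRank comes with an $\Omega(\sqrt{KLT})$ lower bound. Vial et al. [8] showed that small click rates govern the minimax regret of cascading bandits. Using the last click as a proxy for depth appears in [4] and in a baseline of [1]. Ferreira et al. [9] study users with individual attention windows and tastes, under a different objective.

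For adversarial rewards, regret $\tilde O(\sqrt{KLT})$ is known when position is irrelevant [10, 11]. When position matters, treating the $KL$ item–slot pairs as semi-bandit arms gives $O(L\sqrt{KT})$ [11, 12], and log-barrier methods [14, 15] give $\tilde O(\sqrt{KL\mu T})$. These are the best earlier bounds we know for our problem, under either feedback. Chen et al. [13] prove an $\Omega(L\sqrt{KT})$ lower bound for an adversary that sets the click of every pair freely. Our result shows that this bound fails once clicks come from a user who scrolls.

Several ingredients are borrowed. Dividing by the total probability of observation comes from feedback graphs and cross-learning [17, 18]. Adding a log-barrier to entropy comes from [16]. Poisson loop ensembles and their determinant formulas are classical [19, 20]. Lemma 4 is a Poisson form of the selection-bias inequality of [21], and the lower bounds use the averaging method of [22].

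**Table 1.** Regret against arbitrary users, up to logarithmic factors.

| Feedback | Earlier upper bound | Minimax rate (this paper) |
|---|---|---|
| Clicks and depth | $\sqrt{KL\mu T}$ | $\sqrt{K\mu T}$ |
| Clicks only, $\mu\le1$ | $\sqrt{KL\mu T}$ | $\sqrt{KL\mu T}$ |
| Clicks only, $1\le\mu\le L$ | $\sqrt{KL\mu T}$ | $\sqrt{KLT}$ |

## 2 Problem Setting

Let $1\le L<K$. A ranking $a=(a_1,\dots,a_L)$ lists $L$ distinct items of $[K]$. We identify it with the set of item–slot pairs $(a_j,j)$ and with the indicator matrix of that set.

The user of round $t$ consists of a depth $V(t)\in[L]$ and a vector $C(t)\in[0,1]^K$. Binary entries model clicks, and general entries can model dwell time. The environment may choose the user at random and as a function of all earlier rounds, but it does not see the learner's current randomization. Put

$$
g_{ij}(t)=C_i(t)\,\mathbf 1\{j\le V(t)\}.
$$

The learner shows $a(t)$, earns $\langle a(t),g(t)\rangle$, and sees $Y_j=g_{a_j(t),j}(t)$ for all $j\in[L]$. Slot $j$ is *clicked* if $Y_j>0$. With *observed depth* the learner also sees $V(t)$. With *hidden depth* it does not. Define

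$$
\mathrm{OPT}=\max_a\ \mathbb E\sum_{t=1}^T\langle a,g(t)\rangle,\qquad
\mathrm{Reg}(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^T\langle a(t),g(t)\rangle .
$$

For a fixed sequence of users, this is the expected regret against the best ranking in hindsight. The model of [1] is the case of i.i.d. users for whom $V,C_1,\dots,C_K$ are independent and the $C_i$ are binary.

For $0<\mu\le L$, let $R_{\rm obs}$ and $R_{\rm hid}$ be the minimax regrets under the two kinds of feedback, over all environments with $\mathrm{OPT}\le\mu T$. The learner knows $\mu$ and $T$. Taking $\mu=L$ imposes no restriction. We write

$$
\bar\mu=\min\{\mu,1\},\qquad \delta=\frac1{1+\mu T},\qquad \Lambda=\log\frac K\delta .
$$

Constants in $O(\cdot)$ are universal.

We use the Birkhoff–König theorem in two forms. A nonnegative integer square matrix whose row and column sums all equal $D$ is a sum of $D$ permutation matrices. A doubly stochastic matrix is the mean of a random permutation matrix.

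Let $\mathcal Z$ be the set of nonnegative $K\times L$ matrices with column sums $1$ and row sums at most $1$. Any $z\in\mathcal Z$ *extends* to a doubly stochastic matrix by spreading each row's deficit evenly over $K-L$ undisplayed slots. Hence $z$ is the mean of a random ranking. Let $\mathcal Z_\delta$ consist of the matrices with entries $(1-\delta)z_{ij}+\delta/K$, where $z\in\mathcal Z$. Their extensions have all entries at least $\delta/K$.

## 3 Proposed Methods

Our three algorithms share one follow-the-regularized-leader procedure. Given parameters $\beta_0,\beta,\gamma_1,\dots,\gamma_L\ge0$, define

$$
\kappa(x)=\beta_0+\beta\min\{1,K\sqrt x\},\qquad f(x)=\int_x^1(y-x)\frac{\kappa(y)}{y^2}\,dy,
$$

$$
\psi(z)=\sum_{i,j}\big(f(z_{ij})+\gamma_jz_{ij}\log z_{ij}\big).
$$

**FTRL.** In round $t$:

1. Let $z=z(t)$ maximize $\langle z,\sum_{s<t}\hat g(s)\rangle-\psi(z)$ over $\mathcal Z_\delta$.
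2. Show a random ranking $a$ with mean $z$.
3. Form an estimate $\hat g=\hat g(t)$ of $g(t)$.

### 3.1 Observable-Depth FTRL

OD-FTRL draws $a$ from any distribution with mean $z$. Once item $i$ has been seen and $V$ is known, the whole row $i$ of $g$ is known. Accordingly,

$$
\hat g_{ij}=\frac{\mathbf 1\{i\in\{a_1,\dots,a_V\}\}}{z_{i1}+\dots+z_{iV}}\;C_i\,\mathbf 1\{j\le V\}. \tag{1}
$$

The parameters are $\beta_0=2$, $\beta=0$ and $\gamma_j=\lambda/j$, where $\lambda=\sqrt{K\mu T/(\log K\,\log 3L)}$.

### 3.2 Hidden-Depth FTRL with Direct Estimates

HD-Direct samples in the same way and uses the standard estimate

$$
\hat g_{ij}=\mathbf 1\{a_j=i\}\,Y_j/z_{ij}. \tag{2}
$$

The parameters are $\beta_0=2$, $\beta=\sqrt{\mu T/(KL\log3K)}$ and $\gamma_j=0$.

### 3.3 Hidden-Depth FTRL with Loop Sampling

Estimate (2) pays a unit of variance for every click. To do better, note that a click after slot $j$ proves $V>j$. In that case $g_{ij}$ is known whenever item $i$ occupies *any* of the first $j$ slots. If slots were filled independently, (2) would be needed only at the last click.

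Slots cannot be filled independently, because items must be distinct. For example, the average of two rankings that differ by one long cycle is the mean of only one distribution. Conditioning on a later click may therefore reveal where item $i$ is. HD-Loop accepts only clicks on a few *marked* pairs as proof of depth. It samples rankings so that the marked pairs say little about where the other items are placed.

Set

$$
D=\lceil14\log_2K\rceil,\quad A=\log(128K^4),\quad s=64A,\quad p=\frac1{32(2s+1)\log(3DK^2)}.
$$

The FTRL parameters are $\beta_0=8D$, $\beta=\sqrt{T/(KL)}\,\log^{5/2}K$ and $\gamma_j=\beta K$.

**Sampling.**

1. Extend $z$ to a $K\times K$ matrix and draw a permutation $b$ with mean $z$. Regard the pair $(i,j)$ as an arc from item $i$ to item $b_j$. Pairs then correspond bijectively to arcs of the complete directed graph on $[K]$, and the pairs of $b$ are the self-loops.
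2. Take the arc weights $W$ of Lemma 2. For a closed walk $\omega$ with a specified starting vertex and $k\ge1$ steps, let $\nu(\omega)$ be the product of the weights of its steps, divided by $k$. Let $\Omega$ contain $\mathrm{Poisson}(\nu(\omega))$ copies of each $\omega$, independently.
3. Let $N_e$ count the traversals of arc $e$ in $\Omega$. Let $d_i$ count the departures from $i$, which equal the arrivals at $i$.
4. If some $d_i>D$ (*overflow*), set $a^1=\dots=a^D=b$. Otherwise add $D-d_i$ self-loops at each $i$. The resulting matrix has all row and column sums $D$. Split it into permutations $a^1,\dots,a^D$ by a fixed rule.
5. Draw $r$ uniformly from $[D]$ and toss a fair coin. On heads, show the first $L$ slots of $a^r$. On tails, show the first $L$ slots of a random permutation with mean $2z-\mathbb E a^r$.

In step 5 the expectation includes the draw of $b$. Lemma 3 shows that this step is well defined, and the displayed ranking then has mean $z$.

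**Estimation.** Call a pair $e=(i,j)$ with $j\le L$ *rare* if $z_e<K^{-2}$. Otherwise call it *basic* if $e\in b$ and *ordinary* if $e\notin b$. Rare pairs use (2).

All other pairs get $\hat g_e=0$ on tails. We now define their estimates on heads, with all probabilities conditional on $b$. A basic pair gets

$$
\hat g_e=2\cdot\mathbf 1\{e\in a^r\}\,Y_j/\mathbb P(e\in a^r).
$$

Ordinary pairs are handled in *stages*. For each $\zeta\in\{K^{-2},2K^{-2},4K^{-2},\dots\}$, start with the set $F$ of ordinary pairs satisfying $\zeta\le z_e<2\zeta$. Repeat the following stage until $F$ is empty.

1. Mark each pair of $F$ independently with probability $p$, and call the marked set $M$. Define
$$
X=(M,\,a^1\cap M,\dots,a^D\cap M),\qquad \pi_{ij}=\mathbb P\big((i,j)\in a^r\mid X,r\big),\qquad \bar\pi_{ij}=\sum_{k\le j}\pi_{ik}.
$$
2. With the thresholds $\tau_i=\tau_i(X)$ of Lemma 5, define for $e=(i,j)\in F$
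$$
q_e=\mathbb P(e\in a^r,\ \pi_e\le\tau_i),\qquad F^\circ=\{e\in F: q_e\ge z_e/(2D)\}.
$$
3. Let $\mathcal C_j$ be the event that a pair of $a^r\cap M$ at a slot after $j$ is clicked. For $e=(i,j)\in F^\circ$, and with $0/0=0$, set
$$
\hat g_e=\frac{2\cdot\mathbf 1\{\pi_e\le\tau_i\}}{q_e}\,h_e,\qquad
h_e=\begin{cases}\mathbf 1\{e\in a^r\}\,Y_j&\text{if }\mathcal C_j\text{ fails},\\[3pt]
\dfrac{\pi_e}{\bar\pi_e}\displaystyle\sum_{k\le j}\mathbf 1\{(i,k)\in a^r\}\,Y_k&\text{if }\mathcal C_j\text{ holds}.\end{cases} \tag{3}
$$
4. Replace $F$ by $F\setminus F^\circ$.

The sets $F$ and $F^\circ$ of every stage depend only on $z$ and $b$.

## 4 Regret Analysis

### 4.1 Minimax Regret Lower Bounds

**Theorem 1.** *Let $K\ge2L$ and $0<\mu\le L$.*

*(a) If $T\ge K/\bar\mu$, then $R_{\rm obs}\ge\sqrt{K\mu T}/600$.*

*(b) If $T\ge K^3L/\bar\mu$, then $R_{\rm hid}\ge\sqrt{KL\bar\mu T}/204$.*

*Both bounds hold already for i.i.d. users with binary clicks.*

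*Proof.* Given in Appendix A. ∎

### 4.2 Finite-Time Upper Bound for OD-FTRL

**Theorem 2.** *In every environment with $\mathrm{OPT}\le\mu T$, OD-FTRL satisfies*

$$
\mathrm{Reg}(T)\le2\sqrt{K\mu T\log K\,\log3L}+2KL\Lambda+1 .
$$

*Proof.* Given in Appendix B. ∎

*Remark 1.* The instances behind Theorem 1(a) have constant depth and independent clicks. With observed depth, dropping independence and stationarity thus costs at most a factor $O(\log K)$ in the leading term.

### 4.3 Finite-Time Upper Bounds for Hidden Depth

**Theorem 3.** *In every environment with $\mathrm{OPT}\le\mu T$:*

*(a) HD-Direct satisfies $\mathrm{Reg}(T)\le4\sqrt{KL\mu T\log3K}+2KL\Lambda+1$.*

*(b) HD-Loop satisfies*

$$
\mathrm{Reg}(T)=O\big(\sqrt{KLT}\,\log^{7/2}K+KL\Lambda\log K\big).
$$

*Proof.* Given in Appendix C. ∎

*Remark 2.* Part (a) is essentially the known log-barrier bound [14, 15]. Part (b) removes its factor $\sqrt\mu$, and with $\mu=L$ it applies to every environment.

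**Corollary 1.** *If $K\ge2L$, $0<\mu\le L$ and $T\ge K^3L/\bar\mu$, then*

$$
\frac1{600}\le\frac{R_{\rm obs}}{\sqrt{K\mu T}}\le O(\log K),\qquad
\frac1{204}\le\frac{R_{\rm hid}}{\sqrt{KL\bar\mu T}}\le O(\log^{7/2}K).
$$

*Hence $(R_{\rm hid}/R_{\rm obs})^2$ equals $L/\max\{\mu,1\}$ up to constants and powers of $\log K$.*

*Proof.* Put $x=\mu T\ge K^3L$. Then $\Lambda\le\log(2Kx)$, and $\log(2Kx)/\sqrt x$ is decreasing in this range. So $KL\Lambda\le6\sqrt{\mu T}\log K$. As $\mu\le L\bar\mu$, the additive terms are absorbed. Apply Theorems 1 and 2, Theorem 3(a) for $\mu\le1$, and Theorem 3(b) for $\mu>1$. ∎

## 5 Conclusion

For arbitrary users, logging the depth reduces the number of visits needed to reach a small average regret by the factor $L/\max\{\mu,1\}$, up to logarithms. The log is most valuable on long carousels with few clicks. Its worst-case value disappears when a constant fraction of the slots is clicked.

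The results are theoretical. OD-FTRL and HD-Direct need only convex optimization and a Birkhoff decomposition, but we do not know how to compute the conditional probabilities of HD-Loop in polynomial time. Other open questions are the hidden-depth rate at short horizons, pages with several carousels, and depths that react to the displayed items.

## Appendix A. Proof of Theorem 1

**Part (a).** Let $\theta=\mu/(2L)$, $n=\lceil2LT/K\rceil$ and $\Delta=\sqrt{\theta/n}/16$. The hypotheses give $n\le\min\{T,3LT/K\}$ and $\Delta\le\theta\le1/2$.

Declare each item *good* independently with probability $L/K$. All users have depth $L$. They click independently, with probability $\theta+\Delta$ on good items and $\theta$ on the others. Every such environment has $\mathrm{OPT}\le\mu T$.

Let $G$ count the good items, and let $n_i$ count the rounds in which $i$ is shown. The regret averaged over environments is

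$$
\Delta\Big(T\,\mathbb E\min\{G,L\}-\sum_i\mathbb E[n_i\mathbf 1\{i\text{ good}\}]\Big).
$$

Since $\min\{G,L\}\ge L(1-(1-1/L)^G)$, we have $\mathbb E\min\{G,L\}\ge L(1-(1-1/K)^K)\ge0.63L$.

Generate each item's successive responses in advance. Then $\min\{n_i,n\}$ is determined by the first $n$ responses of item $i$ and by variables independent of whether $i$ is good. By Pinsker's inequality, the two laws of those responses are within total variation $\Delta\sqrt{n/\theta}=1/16$. So

$$
\mathbb E[\min\{n_i,n\}\mid i\text{ good}]\le\mathbb E n_i+n/16 .
$$

Using $n_i\le(T/n)\min\{n_i,n\}$ and $\sum_in_i=LT$, we get

$$
\sum_i\mathbb E[n_i\mathbf 1\{i\text{ good}\}]\le\frac LK\cdot\frac Tn\Big(LT+\frac{Kn}{16}\Big)\le\frac9{16}LT .
$$

The average regret is therefore at least $\Delta LT/15\ge\sqrt{K\mu T}/600$.

**Part (b).** Let $\theta=\bar\mu/(2L)$, $w=\bar\mu/(8KL)$ and $\Delta=\sqrt{\theta K/T}/18$. The bound on $T$ gives $\Delta\le w$.

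For $v\in[L]$, let $u(i,v)$ be the user of depth $v$ who likes only item $i$. Let $u(i,0)$ be a user who likes nothing. The base population has three parts:

- mass $1/4$ on users of depth $L$ who like each item independently with probability $\theta$;
- mass $w$ on each $u(i,v)$, for $i\in[K]$ and $0\le v\le L$;
- the remaining mass, at least $1/2$, on a user who likes nothing.

Draw $I_1,\dots,I_L$ independently and uniformly from $[K]$. For each $j$, move mass $\Delta$ from $u(I_j,j-1)$ to $u(I_j,j)$. This is possible because $\Delta\le w$. A ranking $a$ now has mean reward

$$
\sum_{j=1}^L\Big(\frac\theta4+(L-j+1)w+\Delta\mathbf 1\{a_j=I_j\}\Big)\le\bar\mu .
$$

The best ranking satisfies $a_j=I_j$ once for each distinct value among the $I_j$. The expected number of distinct values is at least $L-\binom L2/K\ge3L/4$.

Fix $j$ and all $I_k$ with $k\ne j$. Let $\mathbb E^0$ refer to the population without move $j$, and $\mathbb E^i$ to the one with $I_j=i$. Their feedback laws agree unless $a_j=i$. If $a_j=i$, mass $\Delta$ moves from the outcome "no click" to the outcome "only slot $j$ is clicked".

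In both populations these outcomes have probabilities at least $1/2$ and $\theta(1-\theta)^{L-1}/4\ge\theta/8$, respectively. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, such a round contributes at most $\Delta^2(2+8/\theta)\le9\Delta^2/\theta$.

Let $n_{ij}$ count the rounds with $a_j=i$. The chain rule and Pinsker's inequality give

$$
\mathbb E^in_{ij}\le\mathbb E^0n_{ij}+T\sqrt{9\Delta^2\,\mathbb E^0n_{ij}/(2\theta)} .
$$

Since $\sum_in_{ij}=T$, Jensen's inequality yields

$$
\frac1K\sum_i\mathbb E^in_{ij}\le\frac TK+T\sqrt{\frac{9\Delta^2T}{2\theta K}}\le\frac58T .
$$

The average regret is at least $\Delta LT(3/4-5/8)\ge\sqrt{KL\bar\mu T}/204$. ∎

## Appendix B. Proof of Theorem 2

For one round, define

$$
Q=\sum_{i\in[K],\,j\in[L]}\frac{(z_{ij}\hat g_{ij})^2}{\kappa(z_{ij})+\gamma_jz_{ij}} .
$$

**Lemma 1.** *Suppose that, given the past and the current user, the displayed ranking has mean $z$ and $\hat g$ has mean $g$. Suppose also that $0\le z_{ij}\hat g_{ij}\le\beta_0/2$ always, and that $\mathrm{OPT}\le\mu T$. Then*

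$$
\mathrm{Reg}(T)\le1+KL(\beta_0\Lambda+2\beta\log3K)+\log K\sum_j\gamma_j+\mathbb E\sum_tQ(t).
$$

*Proof.* Let $\Phi_t(z)=\langle z,\sum_{s<t}\hat g(s)\rangle-\psi(z)$, and let $B_t$ be the Bregman divergence of $\psi$ between $z(t+1)$ and the base point $z(t)$. Optimality of $z(t)$ gives $\Phi_t(z(t+1))\le\Phi_t(z(t))-B_t$. Summing over $t$, every $z^*\in\mathcal Z_\delta$ satisfies

$$
\sum_t\langle z^*-z(t),\hat g(t)\rangle\le\psi(z^*)-\psi(z(1))+\sum_t\big(\langle z(t+1)-z(t),\hat g(t)\rangle-B_t\big).
$$

On $[\delta/K,1]$ we have $0\le f(x)\le\int_x^1\kappa(y)\,dy/y\le\beta_0\Lambda+2\beta\log3K$. Each column has entropy in $[0,\log K]$. These two facts bound $\psi(z^*)-\psi(z(1))$ by the two middle terms of the claim.

The last sum splits over coordinates. Suppose a coordinate moves from $x$ to $x(1+u)$ and has estimate $\hat g$. If $u\le0$, its contribution is nonpositive. Otherwise put $k=\kappa(x)+\gamma_jx$ and $\eta=x\hat g/k\le1/2$. The second derivative of the regularizer at any $y\ge x$ is at least $k/y^2$. So the contribution is at most

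$$
k\big(\eta u-u+\log(1+u)\big)\le k\big(-\eta-\log(1-\eta)\big)\le k\eta^2,
$$

which is the corresponding term of $Q$.

Finally, let $z^*$ have entries $(1-\delta)a^*_{ij}+\delta/K$ for an optimal ranking $a^*$. This loses at most $\delta\,\mathrm{OPT}\le1$. Take expectations. ∎

*Proof of Theorem 2.* A uniformly random fixed ranking earns at most $\mathrm{OPT}$, so

$$
\mathbb E\sum_t\sum_{i,j}g_{ij}(t)\le K\mu T. \tag{4}
$$

Estimate (1) is unbiased and satisfies $z_{ij}\hat g_{ij}\le1$. Given the past and the user,

$$
\mathbb EQ\le\frac1\lambda\sum_i\sum_{j\le V}\frac{j\,z_{ij}\,C_i^2}{z_{i1}+\dots+z_{iV}}\le\frac V\lambda\sum_iC_i=\frac1\lambda\sum_{i,j}g_{ij}.
$$

Also $\sum_j\gamma_j\le\lambda\log3L$. Apply Lemma 1 and (4), and substitute $\lambda$. ∎

## Appendix C. Proof of Theorem 3

*Proof of part (a).* Estimate (2) is unbiased and satisfies $z_e\hat g_e\le1$. A rare pair contributes to $\mathbb EQ$ at most

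$$
\frac{z_eg_e^2}{\beta K\sqrt{z_e}}\le\frac{g_e}{\beta K^2}. \tag{5}
$$

The other pairs together contribute at most $\sum_jY_j/\beta$ to $Q$. We may assume that the learner's expected total reward is at most $\mu T$, since otherwise its regret is negative. With (4), this gives $\mathbb E\sum_tQ(t)\le2\mu T/\beta$. Apply Lemma 1 and substitute $\beta$. ∎

For part (b), fix a round, its past and its user. Unless stated otherwise we also condition on $b$. In Lemmas 2 and 3, $z_{uv}$ is the entry of the extended matrix $z$ at the pair corresponding to the arc $u\to v$. This matrix is positive and doubly stochastic.

**Lemma 2.** *There is a positive matrix $W$, with all row sums equal to some $\rho<1$, such that $G=(I-W)^{-1}$ satisfies $W_{uv}G_{vu}=z_{uv}$ for all $u,v$. Moreover $(WG)_{uu}=1$ and $1/(1-\rho)\le2K$.*

*Proof.* On the open set of positive matrices with spectral radius below $1$, consider

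$$
J(W)=\sum_{u,v}z_{uv}\log W_{uv}+\log\det(I-W).
$$

Here $\log\det(I-W)=-\sum_{k\ge1}\operatorname{tr}(W^k)/k\le0$.

Because $z$ is doubly stochastic, $J$ is invariant under conjugation by positive diagonal matrices. By the Perron–Frobenius theorem, such a conjugation makes all row sums equal to the spectral radius $\rho$. For matrices of this form every term of $J$ is nonpositive, and $\det(I-W)\le2^{K-1}(1-\rho)$. Thus $J\to-\infty$ if an entry tends to $0$ or $\rho\to1$.

So $J$ attains its maximum over the open set at a matrix of this form. Setting the gradient to zero gives $z_{uv}/W_{uv}=G_{vu}$.

Summing $W_{uv}G_{vu}=z_{uv}$ over $v$ gives $(WG)_{uu}=1$. Hence $\operatorname{tr}G=\operatorname{tr}(I+WG)=2K$. All eigenvalues of $G$ have positive real part, and one of them is $1/(1-\rho)$. This proves the last claim. ∎

**Lemma 3.** *We have $\mathbb EN_e=z_e$ and*

$$
\mathbb E\Big[\mathbf 1\{\text{overflow}\}\sum_eN_e\Big]\le\frac1{8K^2}.
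$$

*After averaging over $b$, the matrix $2z-\mathbb Ea^r$ is doubly stochastic.*

*Proof.* The total intensity is $\sum_\omega\nu(\omega)=-\log\det(I-W)<\infty$. Applying $W_{uv}\,\partial/\partial W_{uv}$ to this identity gives $\mathbb EN_{uv}=W_{uv}G_{vu}=z_{uv}$.

For $x\in[0,1]$, let $W_x$ be $W$ with row $u$ multiplied by $x$. The Poisson generating function and the matrix determinant lemma give

$$
\mathbb E\,x^{d_u}=\frac{\det(I-W)}{\det(I-W_x)}=\frac1{1+(1-x)(WG)_{uu}}=\frac1{2-x}.
$$

Thus $\mathbb P(d_u=k)=2^{-k-1}$, so $\mathbb Ed_u^2=3$ and $\mathbb P(\text{overflow})\le K2^{-D-1}$. By Cauchy–Schwarz and $2^D\ge K^{14}$, the displayed expectation is at most $(3K^2\cdot K2^{-D-1})^{1/2}\le1/(8K^2)$.

Finally, $(a^1+\dots+a^D)/D\le b+N/D$ entrywise. Averaging over everything gives $\mathbb Ea^r\le2z$. ∎

Now fix a stage. Write $m=\sum_{e\in F}z_e\ge K^{-2}$, and let $H$ be the conditional entropy of $X$ given $M$, in nats. Sums over $\Omega$ count multiplicity.

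**Lemma 4.** *We have $(2s+1)H\le m/32$. Let $\phi_X$ map closed walks to $[-\infty,\infty)$ and depend on $X$. If $\sum_{\omega\in\Omega}\phi_X(\omega)$ is integrable, then*

$$
\mathbb E\sum_{\omega\in\Omega}\phi_X(\omega)\le H+\mathbb E\sum_\omega\nu(\omega)\big(\exp\phi_X(\omega)-1\big). \tag{6}
$$

*Proof.* A pair $e\in F$ is not in $b$, so $\sum_{k\le D}\mathbb P(e\in a^k)\le\mathbb EN_e=z_e$. The marks are independent of $\Omega$. By subadditivity of entropy and concavity of the binary entropy,

$$
H\le p\sum_{e\in F}z_e\log(3D/z_e)\le pm\log(3DK^2).
$$

The first claim follows from the choice of $p$.

For (6), fix a value $x$ of $X$, with marked set $M_x$, and put $S_x=\sum_{\omega\in\Omega}\phi_x(\omega)$. Jensen's inequality and the independence of $M$ and $\Omega$ give

$$
\mathbb E[S_x\mid X=x]\le\log\mathbb E[\exp S_x\mid X=x]\le\log\frac{\mathbb E\exp S_x}{\mathbb P(X=x\mid M=M_x)} .
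$$

For independent Poisson counts, $\log\mathbb E\exp S_x=\sum_\omega\nu(\omega)(\exp\phi_x(\omega)-1)$. Average over $x$. ∎

The next lemma is the key step. The marked pairs may change the probability that an item uses $F$ at all. For most of the mass, however, they cannot concentrate that probability on a few slots.

**Lemma 5.** *There are thresholds $\tau_i(X)\ge0$ with $\mathbb E\tau_i\le48\zeta$ for which $\sum_{e\in F^\circ}z_e\ge m/2$.*

*Proof.* Call a walk *short* if it has at most $s$ steps in $F$, and *long* otherwise. For $e\in F$, let $\alpha_e$ and $\sigma_e$ be the expected numbers of traversals of $e$ by short and by long walks of $\Omega$, given $X$. Since $e\in a^r$ implies $N_e\ge1$, and $r$ is independent of $(\Omega,M)$,

$$
\pi_e\le\mathbb E[N_e\mid X]=\alpha_e+\sigma_e. \tag{7}
$$

*Step 1: short walks.* Let $B=\{e\in F:\alpha_e>8\zeta\}$, so that $\sum_Bz_e\le\frac14\sum_B\alpha_e$. For a short walk, let $\phi_X$ be its number of steps in $B$ divided by $s$. For a long walk, let $\phi_X=0$. Then $0\le\phi_X\le1$, so $\exp\phi_X-1\le2\phi_X$. By (6) and Lemma 3,

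$$
\frac1s\,\mathbb E\sum_B\alpha_e\le H+\frac2s\,\mathbb E\sum_Bz_e\le H+\frac1{2s}\,\mathbb E\sum_B\alpha_e .
$$

Therefore

$$
\mathbb E\sum_{e\in F}\alpha_e\mathbf 1\{\alpha_e>8\zeta\}\le2sH. \tag{8}
$$

*Step 2: long walks.* Let $F_i$ be the set of pairs in $F$ with item $i$. For $e\in F_i$ put

$$
\sigma_i=\sum_{e'\in F_i}\sigma_{e'},\qquad \ell_e=\mathbb E\sigma_e,\qquad \ell_i=\mathbb E\sigma_i,\qquad w_e=\frac{W_e}{\sum_{e'\in F_i}W_{e'}} .
$$

Since $W$ is positive, $0<\ell_e\le z_e<2\zeta$.

Define $W'$ by $W'_e=W_e\,\sigma_e/(\sigma_iw_e)$ for $e\in F_i$, with $0/0=0$, and by $W'=W$ outside $F$. This only redistributes or removes weight within each row, so $W'$ has row sums at most $\rho$.

For a long walk, let $\phi_X$ be the sum of $\log(W'_e/W_e)$ over its steps, minus $A$. For a short walk, let $\phi_X=0$. Given $X$, long walks almost surely avoid pairs with $\sigma_e=0$. Also $X$ takes finitely many values and $\mathbb E\sum_eN_e=K$. So the integrability condition of Lemma 4 holds. By Lemma 2,

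$$
\sum_\omega\nu(\omega)(\exp\phi_X(\omega)-1)\le\exp(-A)\sum_{k\ge1}\frac{\operatorname{tr}(W'^k)}k\le\exp(-A)\frac K{1-\rho}\le\frac1{64K^2}\le\frac m{64}.
$$

The expected number of long walks is at most $m/s$, and $Am/s=m/64$. Hence (6) gives

$$
\mathbb E\sum_i\sum_{e\in F_i}\sigma_e\log\frac{\sigma_e}{\sigma_iw_e}\le H+\frac m{32}.
$$

Put $\chi_e=\sigma_i\ell_e/\ell_i$. The left side equals

$$
\mathbb E\sum_{e\in F}\sigma_e\log\frac{\sigma_e}{\chi_e}+\sum_i\sum_{e\in F_i}\ell_e\log\frac{\ell_e}{\ell_iw_e}.
$$

The second sum is a nonnegative combination of Kullback–Leibler divergences, so it can be dropped. For the first, note that $\sum_e\chi_e=\sum_e\sigma_e$. The function $x\log x-x+1$ is nonnegative everywhere and is at least $x$ for $x\ge8$. Applying this at $x=\sigma_e/\chi_e$ gives

$$
\mathbb E\sum_{e\in F}\sigma_e\mathbf 1\{\sigma_e>8\chi_e\}\le H+\frac m{32}. \tag{9}
$$

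*Step 3: thresholds.* Set $\tau_i=16\zeta+32\zeta\sigma_i/\ell_i$, and $\tau_i=0$ if $F_i$ is empty. Then $\mathbb E\tau_i\le48\zeta$, and $\tau_i/2\ge\max\{8\zeta,8\chi_e\}$ for $e\in F_i$.

If $\alpha_e+\sigma_e>\tau_i$, the larger of the two summands is counted in (8) or (9). Define

$$
\epsilon_e=\mathbb E\big[N_e\mathbf 1\{\alpha_e+\sigma_e>\tau_i\text{ or overflow}\}\big].
$$

By (8), (9) and Lemmas 3 and 4,

$$
\sum_{e\in F}\epsilon_e\le2\Big((2s+1)H+\frac m{32}\Big)+\frac1{8K^2}\le\frac m4 .
$$

Without overflow, $e$ lies in exactly $N_e$ of the $D$ permutations. With (7), this gives $q_e\ge(z_e-\epsilon_e)/D$. Every $e\in F\setminus F^\circ$ therefore has $z_e<2\epsilon_e$, and these pairs have total mass at most $m/2$. ∎

**Lemma 6.** *Over all of the learner's randomness in the round, including $b$, the estimate of HD-Loop is unbiased. It satisfies $0\le z_e\hat g_e\le4D$ and $\mathbb EQ=O(\log^6K)/\beta$.*

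*Proof.* The displayed ranking has mean $z$, so the estimates of rare pairs are unbiased, with $z_e\hat g_e\le1$. By (5) they contribute at most $1/\beta$ to $\mathbb EQ$.

For the other pairs, condition on $b$. A basic pair $e$ with item $i$ has $\mathbb P(e\in a^r)\ge1-\mathbb Ed_i/D\ge1/2$. Its estimate is unbiased, with $z_e\hat g_e\le4$ and $\mathbb E(z_e\hat g_e)^2\le4z_e^2$. Its denominator in $Q$ is at least $\beta Kz_e$. There are at most $L$ basic pairs, so they contribute at most $4/\beta$.

By Lemma 5, each stage at least halves the mass of $F$. This mass starts at no more than $L$, and it is at least $K^{-2}$ while $F$ is nonempty. There are $O(\log K)$ values of $\zeta$, and hence $O(\log^2K)$ stages. Each ordinary pair lies in $F^\circ$ for exactly one of them.

Fix a stage. Define $Y$, $\mathcal C_j$ and $h_e$ from the feedback that $a^r$ would produce, so that they are independent of the coin.

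*Mean.* The user is fixed, so $\mathcal C_j$ is determined by $(X,r)$. If $\mathcal C_j$ fails, then $\mathbb E[h_e\mid X,r]=\pi_eg_e$. If it holds, then $V>j$. The sum in (3) then equals $C_i=g_e$ when item $i$ is in the first $j$ slots, which has conditional probability $\bar\pi_e$, and it is zero otherwise. Again $\mathbb E[h_e\mid X,r]=\pi_eg_e$. Since $\mathbb E[\pi_e\mathbf 1\{\pi_e\le\tau_i\}]=q_e$ and the coin is fair, $\mathbb E\hat g_e=g_e$.

*Range.* We have $0\le h_e\le1$ and $z_e\hat g_e\le4D\,h_e\mathbf 1\{\pi_e\le\tau_i\}$.

*Terms where $\mathcal C_j$ fails.* Their sum of $h_e^2$ is at most the number of clicked pairs of $a^r\cap F$ that have no marked clicked pair after them. Given $a^r$, the marks are independent. So the $k$th clicked pair of $a^r\cap F$ from the end qualifies with probability $(1-p)^{k-1}$, and the expected count is at most $1/p$. The denominators in $Q$ are at least $\beta$. These terms contribute at most $16D^2/(p\beta)$.

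*Terms where $\mathcal C_j$ holds.* Here $\mathbb E[h_e^2\mid X,r]\le\pi_e^2/\bar\pi_e$. We use the following inequality. If $0\le u_1,\dots,u_L\le\tau$ have partial sums $U_j$, then

$$
\sum_ju_j^2/U_j\le\tau(2+\log L).
$$

Indeed, the terms with $U_j\le\tau$ sum to at most $\tau$, and the next term is at most $\tau$. Each later term is at most $\tau\log(U_j/U_{j-1})$, and $U_L\le L\tau$.

Apply this to each item $i$, with $u_j=\pi_{ij}\mathbf 1\{\pi_{ij}\le\tau_i\}$, so that $U_j\le\bar\pi_{ij}$. The denominators in $Q$ are at least $\beta K\zeta$. These terms therefore contribute at most

$$
\frac{16D^2(2+\log L)}{\beta K\zeta}\sum_i\mathbb E\tau_i\le\frac{768D^2(2+\log L)}\beta .
$$

Since $D=O(\log K)$ and $1/p=O(\log^2K)$, each stage contributes $O(\log^4K)/\beta$. Summing over the stages proves the lemma. ∎

*Proof of part (b).* By Lemmas 3 and 6, Lemma 1 applies with $\beta_0=8D$ and $\gamma_j=\beta K$. It gives

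$$
\mathrm{Reg}(T)=O\Big(KL\Lambda\log K+\beta KL\log K+\frac{T\log^6K}\beta\Big).
$$

Substituting $\beta=\sqrt{T/(KL)}\,\log^{5/2}K$ gives the stated bound. ∎
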